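\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Pm}{P_{\min}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\CP}{C_{\mathrm{P}}}

\begin{document}

\title[Log Sobolev inequalities and spherical spaces]{Logarithmic Sobolev inequalities and spherical homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}


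\begin{abstract}
Let $G$ be a connected linear reductive group with an arbitrary left-invariant sub-Riemannian structure, and let $H$ be an algebraic subgroup. We determine how the optimal logarithmic Sobolev constant of the hypoelliptic heat kernel measure on $M=H\backslash G$ grows with the time $t$. It is bounded if $M$ is compact. It is of order $t$ if $M$ is non-compact and $H$ has an open dense orbit on the flag manifold of $G$. In all other cases it grows exponentially. For complex groups, growth that is at most linear therefore characterizes the spherical homogeneous spaces. The linear bound comes from a gradient estimate $|\nabla P_tf|\leqslant\kappa P_t|\nabla f|$ with $\kappa$ independent of $t$, which we show to be equivalent to the existence of an open dense orbit. As an application, the heat kernel measure on $G$ itself satisfies a logarithmic Sobolev inequality with a constant linear in $t$ when the left and right gradients are used together.
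\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

L.~Gross proved in \cite{Gross1975} that the Gaussian measure of variance $t$ satisfies a logarithmic Sobolev inequality with the constant $2t$. For the heat kernel measure on a complete Riemannian manifold, the Bakry--\'Emery calculus gives the same constant when the Ricci curvature is nonnegative. Under a negative lower bound it gives a constant that grows exponentially in $t$, see \cite[Section 5.5]{BGL}. Both statements follow from a gradient estimate for the heat semigroup,
\begin{equation}\label{e.Intro}
|\nabla P_tf|\leqslant\kappa(t)\,P_t|\nabla f|,
\end{equation}
and the constant is at most linear in $t$ whenever $\kappa(t)$ is bounded.

Ricci bounds are not available for sub-Laplacians. Gradient estimates and logarithmic Sobolev inequalities for such operators have been obtained by other means, for instance in \cite{DM, Li, BBBC, Melcher, Eldredge, HZ, BB, GL2022}. The most general result known to us is due to F.~Baudoin and G.~Yang \cite{BY}. They prove \eqref{e.Intro} with $\kappa(t)=Ce^{Ct}$ for left-invariant sub-Laplacians on connected Lie groups, and with a bounded $\kappa(t)$ if the group has polynomial volume growth. The scale-invariant Li--Yau inequality behind the second statement forces volume doubling.

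M.~Gordina and L.~Luo \cite{GL} considered homogeneous spaces $M=H\backslash G$ with the structure induced by a left-invariant sub-Riemannian structure on $G$. Extending \cite{Gross1992}, they showed that $M$ inherits the logarithmic Sobolev inequality from $G$ with the same constant. This bound does not see the isotropy group $H$, and they leave open whether it is optimal.

In this paper we determine the order of growth in $t$ of the optimal constant when $G$ is a connected linear reductive group and $H$ is an algebraic subgroup. By Theorem~\ref{t.Main}, the answer does not depend on the sub-Riemannian structure, and it is governed by the action of $H$ on the flag manifold of $G$. If there is an open dense orbit, then \eqref{e.Intro} holds on $M$ with a bounded $\kappa(t)$. In this case the logarithmic Sobolev constant is bounded for compact $M$ and is of order $t$ for non-compact $M$. If there is no open dense orbit, then even the Poincar\'e constant grows exponentially. The first case includes spaces of exponential volume growth, on which the constant inherited from $G$ is too large by an exponential factor. Our constants depend on $G$, $H$ and the sub-Riemannian structure, and we make no claim about their dependence on the dimension.

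When $G$ and $H$ are complex, the orbit condition says exactly that $M$ is \emph{spherical}. These are the spaces on which harmonic analysis is multiplicity free \cite{VK}, and we obtain a characterization of them by a functional inequality. For real groups the condition is stronger than real sphericity in the sense of \cite{KKS}, which asks only for an open orbit.

The proof of the uniform gradient estimate has three steps. First we show that, given an open dense orbit, distances in $M$ are controlled by the logarithms of finitely many polynomials. This is a variant of the polar decomposition of \cite{KKSS}. We derive it by the moment map proof \cite{Knop, KKS} of the local structure theorem of \cite{BLV}. The second step is the central one. An elementary inequality on an interval, which depends only on the number of zeros of a polynomial, gives a Poincar\'e inequality for the first increment of the Brownian path that is uniform in the remaining increments. In the third step we treat the paths that travel very far, using a weighted Poincar\'e inequality on $G$ of the kind found in \cite{BBBC, HZ, BY}. For the exponential lower bound we use the bounded harmonic functions of H.~Furstenberg \cite{Furstenberg} and the contraction theorem of \'E.~Le~Page \cite{LePage, BQ}.

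Section~\ref{s.Prelim} describes the setting and the heat kernel bounds that we need. The main theorem is stated and proved in Section~\ref{s.Main}. Section~\ref{s.Groups} applies it to reductive groups and to spherical varieties. Section~\ref{s.SL} treats quotients of $\operatorname{SL}(m,\R)$ and shows that the assumption that $H$ is algebraic cannot be dropped.

\section{Preliminaries}\label{s.Prelim}

\subsection{Reductive groups and their homogeneous spaces}\label{s.Setting}

Throughout the paper $G$ is a \emph{connected linear reductive group}. By this we mean the identity component of a real algebraic subgroup of $\operatorname{GL}(m,\R)$ that is stable under transposition. Connected complex reductive groups are of this form. The group $G$ is unimodular, and $\tr(XY)$ is a non-degenerate invariant form on its Lie algebra $\mathfrak g$. We refer to \cite{Knapp} for the structure theory.

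Let $K=G\cap\operatorname{O}(m)$, and let $G=KAN$ be an Iwasawa decomposition in which $\mathfrak a$ consists of symmetric matrices. We write $\mathfrak g_\alpha$ for the restricted root spaces, so that $\mathfrak n=\bigoplus_{\alpha>0}\mathfrak g_\alpha$. The trace form gives an inner product on $\mathfrak a$ and on $\mathfrak a^*$. If $K_0$ is the centralizer of $A$ in $K$, then $\Pm=K_0AN$ is a minimal parabolic subgroup, and $\mathcal F=G/\Pm=K/K_0$ is the \emph{flag manifold}.

\begin{definition}
A closed subgroup $H$ of $G$ is \emph{algebraic} if it has finite index in $G\cap\mathbf H$ for some real algebraic subgroup $\mathbf H$ of $\operatorname{GL}(m,\R)$. The space $M=H\backslash G$ satisfies the \emph{dense orbit condition} if $H$ has an open dense orbit on $\mathcal F$.
\end{definition}

Equivalently, some double coset $Hg_0\Pm$ is open and dense in $G$, or $\Pm$ has an open dense orbit on $M$. All topological terms refer to the manifold topology. We write $o=He$ for the base point of $M$.

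\subsection{Sub-Laplacian and heat kernel measure}

For $Y\in\mathfrak g$ we denote by $\widetilde Y$ and $\widehat Y$ the corresponding left-invariant and right-invariant vector fields. A left-invariant sub-Riemannian structure on $G$ is given by linearly independent vectors $X_1,\dots,X_n$ that generate $\mathfrak g$ and are declared orthonormal. The Riemannian case is included. We put
\[
\nabla F=(\widetilde X_iF)_{i=1}^n,\qquad \widehat\nabla F=(\widehat X_iF)_{i=1}^n,\qquad \Delta=\sum_{i=1}^n\widetilde X_i^2 .
\]
Let $|g|$ be the Carnot--Carath\'eodory distance from $e$ to $g$, let $B_r=\{g:|g|\leqslant r\}$, and let $V(r)$ be the Haar measure of $B_r$. The semigroup $P_t=e^{t\Delta/2}$ has the form
\[
P_tF(\gamma)=\int_GF(\gamma g)\,d\mu_t(g),\qquad d\mu_t=p_t(g)\,dg,
\]
where $p_t$ is smooth and positive, $p_t(g^{-1})=p_t(g)$ and $p_s*p_t=p_{s+t}$.

We identify functions on $M$ with left $H$-invariant functions on $G$. Then $\nabla$, $\Delta$ and $P_t$ act on functions on $M$, as in \cite{GL}. The \emph{heat kernel measure} $\mu_t^M$ is the image of $\mu_t$ under $g\mapsto og$. We equip $M$ with the distance $d_M(x,y)=\min\{|g|:y=xg\}$. In general $G$ does not act on $M$ by isometries.

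\subsection{Logarithmic Sobolev and Poincar\'e constants}

\begin{notation}
We denote by $\CLS(M,t)$ and $\CP(M,t)$ the smallest constants such that
\begin{align*}
\Ent_{\mu_t^M}(f^2)&\leqslant\CLS(M,t)\int_M|\nabla f|^2d\mu_t^M,\\
\Var_{\mu_t^M}(f)&\leqslant\CP(M,t)\int_M|\nabla f|^2d\mu_t^M
\end{align*}
for all $f\in C_c^\infty(M)$. Here $\Ent_\mu(v)=\int v\log v\,d\mu-\int v\,d\mu\,\log\int v\,d\mu$. We write $\mathcal A(M)$ for the space of smooth functions $f$ such that $f$ and $|\nabla f|$ are bounded. The letters $c$ and $C$ stand for positive constants that may change from line to line. They depend only on $G$, $H$, the vectors $X_i$ and any indicated subscripts.
\end{notation}

Fix a smooth probability density $\zeta$ supported in $B_1$, and for a bounded Borel function $v$ on $M$ put
\begin{equation}\label{e.Smoothing}
v^\zeta(x)=\int_Gv(xg)\zeta(g)\,dg.
\end{equation}
Then $v^\zeta$ is smooth, and $|\nabla v^\zeta|(x)$ is at most $C$ times the oscillation of $v$ on $xB_1$. Using the cutoffs $(\mathbf 1_{oB_j})^\zeta$, we see that both inequalities extend to $\mathcal A(M)$. As usual, $2\CP\leqslant\CLS$.

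\subsection{Gaussian bounds on the group}

We use the following facts from \cite[Section V.4]{VSC}. There is an integer $\delta$ such that $V(r)$ is comparable to $r^\delta$ for $r\leqslant1$. For $0<t\leqslant1$ and all $g\in G$,
\begin{equation}\label{e.Gauss}
p_t(g)\geqslant\frac{c\,e^{-C|g|^2/t}}{V(\sqrt t)},\qquad
p_t(g)+\sqrt t\,|\nabla p_t(g)|\leqslant\frac{C\,e^{-c|g|^2/t}}{V(\sqrt t)}.
\end{equation}
We also have $V(r)\leqslant Ce^{Cr}$, as on every connected Lie group.

\begin{notation}
For $t>0$ we put $\theta=\min(t,1)$ and $\omega_t(g)=\theta^{-1/2}+|g|/t$.
\end{notation}

For all $t>0$ we have
\begin{equation}\label{e.Global}
\frac{c\,e^{-Ct\omega_t^2}}{V(\sqrt\theta)}\leqslant p_t\leqslant\frac{C}{V(\sqrt\theta)},\qquad \int_Ge^{|g|}d\mu_t\leqslant Ce^{Ct}.
\end{equation}
For $t>1$ this follows by writing $p_t$ as a convolution of $\lceil t\rceil$ equal factors. For the lower bound, one restricts the integrals to unit balls centered at equally spaced points of a geodesic.

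Fix a large number $a\geqslant2$ and put $\tau_0=1/(3a)$. By \eqref{e.Gauss}, for $0<\tau\leqslant\tau_0$,
\begin{align}
p_r(g)&\geqslant c\,e^{c|g|^2/\tau}p_\tau(g)&&\text{if }a\tau\leqslant r\leqslant3a\tau,\label{e.Longer}\\
p_r(g)&\geqslant c\,e^{-C|g|^2/\tau}p_\tau(g)&&\text{if }\tau/2\leqslant r\leqslant\tau,\label{e.Shorter}\\
|\nabla p_r|+|\widehat\nabla p_r|&\leqslant C\tau^{-1/2}p_{r+(a-1)\tau}&&\text{if }r\geqslant\tau.\label{e.GradKernel}
\end{align}
In \eqref{e.GradKernel}, the bound for $\nabla p_r$ follows from the case $r=\tau$ by convolution on the left. The bound for $\widehat\nabla p_r$ then follows by inversion.

Finally, if $F_{B_r}$ is the mean of $F$ over $B_r$, then
\begin{equation}\label{e.Ball}
\int_{B_r}|F-F_{B_r}|\,dg\leqslant2r\frac{V(2r)}{V(r)}\int_{B_{3r}}|\nabla F|\,dg .
\end{equation}
This standard inequality is obtained by estimating $|F(g)-F(g\eta)|$ along a geodesic from $e$ to $\eta$, and integrating over $g\in B_r$ and $\eta\in B_{2r}$.

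\section{Growth of the logarithmic Sobolev constant}\label{s.Main}

\subsection{Main result}

\begin{theorem}\label{t.Main}
Let $G$ be a connected linear reductive group with a left-invariant sub-Riemannian structure. Let $H$ be an algebraic subgroup and $M=H\backslash G$.
\begin{enumerate}
\item If $M$ satisfies the dense orbit condition, then there is a constant $\kappa$ such that
\begin{equation}\label{e.Uniform}
|\nabla P_tf|\leqslant\kappa\,P_t|\nabla f|\qquad\text{for all }t>0\text{ and }f\in\mathcal A(M).
\end{equation}
Moreover, $\CLS(M,t)\leqslant2\kappa^2t$ for all $t>0$, and every bounded harmonic function on $M$ is constant.
\item If $M$ does not satisfy the dense orbit condition, then for all large $t$
\[
e^{ct}\leqslant\CP(M,t)\leqslant\CLS(M,t)\leqslant e^{Ct},
\]
and $M$ carries a non-constant bounded harmonic function.
\item If $M$ is compact, then $\CLS(M,t)$ is bounded for $t\geqslant1$. If $M$ is not compact, then $\CLS(M,t)\geqslant ct$ for $t\geqslant1$.
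\end{enumerate}
\end{theorem}

Thus the constant is bounded, linear or exponential in $t$. Parts (1) and (2) give the following equivalences.

\begin{corollary}\label{c.Equiv}
Under the assumptions of Theorem~\ref{t.Main}, the following are equivalent.
\begin{enumerate}
\item[(a)] $H$ has an open dense orbit on the flag manifold of $G$.
\item[(b)] The estimate \eqref{e.Uniform} holds for some $\kappa$.
\item[(c)] $\CLS(M,t)\leqslant Ct$ for all $t>0$.
\item[(d)] $\liminf_{t\to\infty}t^{-1}\log\CP(M,t)\leqslant0$.
\item[(e)] Every bounded harmonic function on $M$ is constant.
\end{enumerate}
In particular, none of these properties depends on the sub-Riemannian structure.
\end{corollary}

\begin{remark}
The equivalence of (a) and (e) is essentially a consequence of the boundary theory of \cite{Furstenberg}. The upper bound in part (2) of the theorem also follows from \cite{BY} and \cite{GL}. The main new statements are \eqref{e.Uniform} and the absence of growth rates between linear and exponential.
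\end{remark}

\subsection{A weighted Poincar\'e inequality on the group}

This subsection does not involve $H$. We follow the scheme of \cite[Section 4]{BY}, where growth of the heat kernel in time, far from the origin, leads to a weighted Poincar\'e inequality. We need a version whose constant stays bounded as $t\to\infty$, so we give a complete proof.

\begin{lemma}\label{l.Time}
Let $s_0=\tau_0/4$. For all $t>0$ and $g\in G$,
\begin{align}
p_{t+s}(g)&\geqslant c\,e^{cs|g|^2/t^2}p_t(g)&&\text{if }0<s\leqslant s_0\theta,\label{e.T1}\\
p_{t+s}&\leqslant Ce^{Cs\omega_t^2}p_t&&\text{if }s\geqslant0,\label{e.T2}\\
|\nabla p_{t+s}|+|\widehat\nabla p_{t+s}|&\leqslant C\omega_te^{Cs\omega_t^2}p_t&&\text{if }s\geqslant0.\label{e.T3}
\end{align}
\end{lemma}

\begin{proof}
Let $k\geqslant2$ be an integer with $\tau=t/k\leqslant\tau_0$. Let $\mathbb E$ be the expectation for independent $\sigma_1,\dots,\sigma_k$ of law $\mu_\tau$, conditioned on $\sigma_1\cdots\sigma_k=g$. By the semigroup property, for every $j$ and every $r>0$,
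\begin{equation}\label{e.Bridge}
\mathbb E\,\frac{p_r(\sigma_j)}{p_\tau(\sigma_j)}=\frac{p_{t-\tau+r}(g)}{p_t(g)},\qquad
\mathbb E\prod_{i=1}^k\frac{p_{a\tau}(\sigma_i)}{p_\tau(\sigma_i)}=\frac{p_{at}(g)}{p_t(g)}.
\end{equation}
Put $S=(k\tau)^{-1}\mathbb E\sum_j|\sigma_j|^2$. We claim that
\[
\tau|g|^2/t^2\leqslant S\leqslant C\left(1+\tau\omega_t(g)^2\right).
\]
The lower bound holds because $\sum_j|\sigma_j|\geqslant|g|$. For the upper bound, apply \eqref{e.Longer}, Jensen's inequality and \eqref{e.Global} to the second identity in \eqref{e.Bridge}. This gives $c^ke^{ckS}\leqslant Ce^{Ct\omega_t^2}$, and the claim follows.

Let $0<s\leqslant s_0\theta$. Choose $k$ so that $s/(2a)\leqslant\tau\leqslant s/a$, and take $r=\tau+s$. We average the first identity in \eqref{e.Bridge} over $j$, and use \eqref{e.Longer} and Jensen's inequality. The result is $p_{t+s}(g)\geqslant ce^{cS}p_t(g)$, which implies \eqref{e.T1}.

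Next choose $k$ so that $2s\leqslant\tau\leqslant4s$, and take $r=\tau-s$. The same argument with \eqref{e.Shorter} gives $p_{t-s}\geqslant ce^{-Cs\omega_t^2}p_t$. Replacing $t$ by $t+s$ and using $\omega_{t+s}\leqslant\omega_t$, we obtain \eqref{e.T2} for $s\leqslant s_0\theta$. A general $s$ is reached in at most $1+s\omega_t^2/s_0$ such steps, which proves \eqref{e.T2}. Finally, \eqref{e.T3} follows from \eqref{e.T2} and \eqref{e.GradKernel} with $\tau=\tau_0\omega_t(g)^{-2}$.
\end{proof}

\begin{proposition}\label{p.Weighted}
There is $R_0\geqslant1$ with the following property. Put $\chi_t=1$ for $t\leqslant1$ and $\chi_t(g)=\min(1,e^{|g|-R_0t})$ for $t>1$. Then for all $t>0$ and $F\in\mathcal A(G)$,
\[
\inf_{b\in\R}\int_G|F-b|\,\chi_t\,\omega_t\,d\mu_t\leqslant C\int_G|\nabla F|\,d\mu_t .
\]
\end{proposition}

\begin{proof}
Write $\omega=\omega_t$. This is a Lipschitz function with $|\nabla\omega|\leqslant1/t$. We have $|g|/t\geqslant\omega/2$ wherever $\omega\geqslant2\theta^{-1/2}$. By \eqref{e.T1} we can therefore choose first $L$ and then $L'$, both independent of $t$, so that
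\[
p_{t+L\omega^{-2}}\geqslant2p_t\qquad\text{wherever }\omega\geqslant L'\theta^{-1/2}.
\]
Consider the horizontal vector field
\[
\Xi=\omega\int_0^{L\omega^{-2}}\nabla p_{t+s}\,ds.
\]
By \eqref{e.T3} we have $|\Xi|\leqslant Cp_t$. The heat equation gives, in the weak sense,
\begin{align*}
\sum_i\widetilde X_i\Xi_i={}&2\omega\left(p_{t+L\omega^{-2}}-p_t\right)\\
&+\nabla\omega\cdot\int_0^{L\omega^{-2}}\nabla p_{t+s}\,ds-\frac{2L}{\omega^2}\,\nabla\omega\cdot(\nabla p_{t+s})\big|_{s=L\omega^{-2}}.
\end{align*}
By \eqref{e.T3}, the last two terms are bounded in absolute value by $Cp_t/(t\omega)\leqslant C\theta^{-1/2}p_t$. Hence $\sum_i\widetilde X_i\Xi_i\geqslant(\omega-C\theta^{-1/2})p_t$. Integration by parts gives
\begin{equation}\label{e.Ubound}
\int\psi\,\omega\,d\mu_t\leqslant C\int|\nabla\psi|\,d\mu_t+C\theta^{-1/2}\int\psi\,d\mu_t
\end{equation}
for compactly supported Lipschitz functions $\psi\geqslant0$. By a cutoff, it holds for all bounded Lipschitz functions $\psi\geqslant0$.

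Take $\psi=\chi_t|F-b|$, so that $|\nabla\psi|\leqslant|\nabla F|+\psi$. Then the right side of \eqref{e.Ubound} is at most $C_1\int|\nabla F|\,d\mu_t+C_1\theta^{-1/2}\int\psi\,d\mu_t$, where $C_1$ does not depend on $R_0$. Put $r=2C_1t\theta^{-1/2}$. Outside $B_r$ we have $\omega\geqslant2C_1\theta^{-1/2}$, so
\[
\int\psi\,\omega\,d\mu_t\leqslant2C_1\int|\nabla F|\,d\mu_t+2C_1\theta^{-1/2}\int_{B_r}\chi_t|F-b|\,d\mu_t .
\]
We choose $b=F_{B_r}$ and estimate the last term by \eqref{e.Ball}.

If $t\leqslant1$, then $r=2C_1\sqrt t$, the ratio $V(2r)/V(r)$ is bounded, and $p_t$ is comparable to $V(\sqrt t)^{-1}$ on $B_{3r}$. So the last term is at most $C\int|\nabla F|\,d\mu_t$.

If $t>1$, then $r=2C_1t$ and $\chi_t\leqslant e^{r-R_0t}$ on $B_r$. Also $e^{-Ct}\leqslant p_t\leqslant C$ on $B_{3r}$, and $2rV(2r)/V(r)\leqslant e^{Ct}$. So the last term is at most $e^{(C_2-R_0)t}\int|\nabla F|\,d\mu_t$, where $C_2$ does not depend on $R_0$. We take $R_0=\max(C_2,1)$.
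\end{proof}

For bounded $F$ we have
\begin{equation}\label{e.Derivative}
\widetilde X_iP_tF(\gamma)=-\int_GF(\gamma g)\,\widehat X_ip_t(g)\,dg,\qquad\int_G\widehat X_ip_t\,dg=0.
\end{equation}
Since $\chi_t\geqslant e^{-R_0t}$, Proposition~\ref{p.Weighted} and \eqref{e.T3} recover the estimate of \cite{BY},
\begin{equation}\label{e.Finite}
|\nabla P_tF|\leqslant Ce^{R_0t}P_t|\nabla F|,\qquad F\in\mathcal A(G).
\end{equation}

\subsection{Distances and polynomials}

The next proposition is the only place in the proof of \eqref{e.Uniform} where the dense orbit condition is used. Steps 1 and 2 of its proof follow the proof of the local structure theorem in \cite{Knop, KKS}. We include them because Step 3 needs the explicit unipotent coordinate.

\begin{proposition}\label{p.Distance}
Suppose that $H$ is algebraic and that $M$ satisfies the dense orbit condition. Then there are strictly positive functions $\Phi_1,\dots,\Phi_r$ on $G$, each a matrix coefficient of a finite-dimensional representation, such that for all $g,g'\in G$
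\[
d_M(og,og')\leqslant C+C\max_i\left|\log\Phi_i(g)-\log\Phi_i(g')\right|.
\]
\end{proposition}

\begin{proof}
By Chevalley's theorem, $\mathbf H$ is the stabilizer of a line $\R w$ in a rational representation $W$ of $\operatorname{GL}(m,\R)$, which we write as a right action. Replacing $w$ by $w\otimes w$, we may assume that $wh=\beta(h)w$ with $\beta(h)>0$ for $h\in H$.

For $j\geqslant1$ let $\mathcal R_j$ be the space of functions $g\mapsto Q(wg)$ on $G$, where $Q$ is a homogeneous polynomial of degree $j$ on $W$. It is a finite-dimensional $G$-module under right translations, and $\mathcal R_i\mathcal R_j\subset\mathcal R_{i+j}$. As a quotient of a rational representation of $\operatorname{GL}(m,\R)$, it has an inner product for which $Y^T$ acts as the adjoint of $Y\in\mathfrak g$. In particular $\mathfrak a$ acts diagonalizably and $K$ acts orthogonally.

\emph{Step 1. Semi-invariant functions.} Let $\Lambda\subset\mathfrak a^*$ be the set of all $\lambda/j$, where $j\geqslant1$ and $\lambda$ is a weight of $\mathfrak a$ on the space $\mathcal R_j^N$ of $N$-fixed vectors. If $v\in\mathcal R_j^N$ has weight $\lambda$, and $Y\in\mathfrak g_\alpha$ with $\alpha>0$, then
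\begin{equation}\label{e.sl2}
\|Y^Tv\|^2=\langle[Y,Y^T]v,v\rangle=\tr(YY^T)\,\langle\lambda,\alpha\rangle\,\|v\|^2 .
\end{equation}
In particular the elements of $\Lambda$ are dominant.

The sum of the squares of an orthonormal basis of a weight space of $\mathcal R_j^N$ is a nonzero, nonnegative, $K_0N$-invariant function. It has twice the degree and twice the weight. After taking powers, we thus find an integer $D$ and nonzero nonnegative functions $\varphi_1,\dots,\varphi_r\in\mathcal R_D$ with
\[
\varphi_i(gk_0e^Yn)=e^{\lambda_i(Y)}\varphi_i(g),\qquad k_0\in K_0,\ Y\in\mathfrak a,\ n\in N,
\]
such that $\Lambda$ lies in the affine span of the $\lambda_i/D$.

Put $\varphi=\varphi_1\cdots\varphi_r$, and let $Z\in\mathfrak a$ be dual to $\lambda_1+\dots+\lambda_r$. Let $\mathfrak l$ be the centralizer of $Z$ in $\mathfrak g$, let $\mathfrak u=\bigoplus_{\alpha(Z)>0}\mathfrak g_\alpha\subset\mathfrak n$, and let $U=\exp\mathfrak u$. Let $L_0$ be the group generated by the sets $\exp\mathfrak g_\alpha$, where $\alpha$ runs over the roots with $\alpha(Z)=0$.

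By dominance, each such root is orthogonal to all $\lambda_i$, and hence to $\Lambda$. By \eqref{e.sl2}, the group $L_0$ fixes $\mathcal R_j^N$ pointwise. So $\mathcal R_j^N$ is an $\mathfrak l$-submodule of $\mathcal R_j^U$. Since $\mathfrak l^T=\mathfrak l$, its orthogonal complement in $\mathcal R_j^U$ is also an $\mathfrak l$-submodule. This complement contains no nonzero vector annihilated by $\mathfrak n\cap\mathfrak l$, so it is zero by Engel's theorem. Therefore $\mathcal R_j^U=\mathcal R_j^N$.

Put $\mathfrak a_0=\{Y\in\mathfrak a:\lambda_1(Y)=\dots=\lambda_r(Y)\}$. All elements of $\Lambda$ have the same restriction $\lambda_0$ to $\mathfrak a_0$. We conclude that for $v\in\mathcal R_j^U$,
\begin{equation}\label{e.Uinv}
v(gl)=v(g)\quad(l\in L_0),\qquad v(ge^Y)=e^{j\lambda_0(Y)}v(g)\quad(Y\in\mathfrak a_0).
\end{equation}

\emph{Step 2. Coordinates on the open orbit.} Let $\Omega=Hg_0\Pm$ be the open dense double coset. The function $\varphi$ does not vanish identically on $\Omega$, so by semi-invariance it is positive there. On the set $\{\varphi>0\}$ define $J(g)\in\mathfrak g$ by
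\[
\tr(J(g)Y)=\widetilde Y\varphi(g)/\varphi(g),\qquad Y\in\mathfrak g.
\]
For $Y\in\mathfrak l+\mathfrak u$ the right side equals $\tr(ZY)$. Hence $J(g)\in Z+\mathfrak u$. Also $J(hgq)=\Ad(q)^{-1}J(g)$ for $h\in H$ and $q\in\Pm\cup L_0$.

The map $Y\mapsto\Ad(e^Y)^{-1}Z$ is a bijection from $\mathfrak u$ onto $Z+\mathfrak u$ with a polynomial inverse. Indeed, the eigenvalues of $\operatorname{ad}Z$ on $\mathfrak u$ are positive, and the map is triangular with respect to the eigenspaces. So we can define $u(g)\in U$ by
\[
J(g)=\Ad(u(g))^{-1}Z.
\]
Then $u(gu')=u(g)u'$ for $u'\in U$. Replacing $g_0$ by $g_0u(g_0)^{-1}$, we may assume that $u(g_0)=e$. Then $u(g_0q)=e$ for $q\in L_0\cup K_0A$.

Let $\ell\in W^*$. The matrix of $u(g)^{-1}$ on $W$ is a polynomial in $J(g)$, and the entries of $\varphi J$ belong to $\mathcal R_{rD}$. So for large $j$ the function
\[
g\longmapsto\varphi(g)^j\,\ell\big(w\,g\,u(g)^{-1}\big)
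\]
is the restriction of an element of $\mathcal R_{jrD+1}$. This element is $U$-invariant on $\{\varphi>0\}$, and hence everywhere. We apply \eqref{e.Uinv} to it and to $\varphi$ at the point $g_0$. Since $\ell$ is arbitrary, we get $wg_0l=wg_0$ for $l\in L_0$ and $wg_0e^Y=e^{\lambda_0(Y)}wg_0$ for $Y\in\mathfrak a_0$. The groups $L_0$ and $e^{\mathfrak a_0}$ are connected, and $H$ is open in $G\cap\mathbf H$. Therefore
\begin{equation}\label{e.InH}
g_0L_0g_0^{-1}\subset H,\qquad g_0e^{\mathfrak a_0}g_0^{-1}\subset H.
\end{equation}
Since $\Pm=(N\cap L_0)AK_0U$, every $y\in\Omega$ can be written as
\begin{equation}\label{e.Coordinates}
y=h\,g_0\,e^Yk_0\,u,\qquad h\in H,\ Y\in\mathfrak a,\ k_0\in K_0,\ u\in U.
\end{equation}
In any such expression $u=u(y)$ and $\varphi_i(y)=\beta(h)^De^{\lambda_i(Y)}\varphi_i(g_0)$.

\emph{Step 3. The estimate.} Put $\Phi_i(g)=\int_K\varphi_i(gk)\,dk$, which is an element of $\mathcal R_D$. The functions $\varphi_i(g\,\cdot)$, $g\in G$, span a finite-dimensional space $E_i$. Since $G=KAN$, the $L^1(K)$ norm is a norm on $E_i$. The norm of $\varphi_i(g\,\cdot)$ is $\Phi_i(g)$, so $\Phi_i>0$. By the equivalence of norms, $\varphi_i$ and its first left-invariant derivatives are bounded on $gK$ by $C\Phi_i(g)$.

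A product of nonzero elements of $E_1,\dots,E_r$ is nonzero by analyticity, and so it does not vanish identically on $K$. Compactness of the unit spheres of the $E_i$ gives
\[
\max_{k\in K}\varphi(gk)\geqslant c\,\Phi_1(g)\cdots\Phi_r(g).
\]
Because $\Omega$ is dense and right $\Pm$-invariant, the set $\{k\in K:gk\in\Omega\}$ is dense in $K$. We choose $k$ in this set so that $\varphi(gk)$ is at least half of the maximum. Then
\[
c\,\Phi_i(g)\leqslant\varphi_i(gk)\leqslant C\,\Phi_i(g)\qquad\text{for every }i.
\]
It follows that $J(gk)$ is bounded, and so $u(gk)$ lies in a fixed compact set. Writing $y=gk$ as in \eqref{e.Coordinates}, we obtain $Y\in\mathfrak a$ such that
\[
d_M(og,og_0e^Y)\leqslant C,\qquad\left|\log\frac{\Phi_i(g)}{\Phi_1(g)}-(\lambda_i-\lambda_1)(Y)\right|\leqslant C\quad\text{for every }i.
\]
Let $Y'$ correspond to $g'$ in the same way. The common kernel of the forms $\lambda_i-\lambda_1$ is $\mathfrak a_0$. So $Y'-Y=Y_0+Y_1$, where $Y_0\in\mathfrak a_0$ and
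\[
\|Y_1\|\leqslant C+C\max_i|\log\Phi_i(g)-\log\Phi_i(g')|.
\]
By \eqref{e.InH} we have $og_0e^{Y'}=og_0e^Ye^{Y_1}$. Since $|e^{Y_1}|\leqslant C(1+\|Y_1\|)$, the proposition follows.
\end{proof}

\subsection{A Poincar\'e inequality for two-sided translates}

The Lipschitz constant of the map $\sigma\mapsto o\gamma\sigma g$ from $G$ to $M$ can be exponentially large in $|g|$. We show that these maps nevertheless satisfy a Poincar\'e inequality that is uniform in $\gamma$ and $g$. We begin with two lemmas on the interval $I=[0,1]$.

\begin{lemma}\label{l.Interval}
Let $\mathcal Z\subset\mathbb C\setminus I$ be a nonempty set of at most $q$ points. For $s,s'\in I$ write $s\sim s'$ if
\[
\frac1{13q}\leqslant\frac{|s-z|}{|s'-z|}\leqslant13q\qquad\text{for all }z\in\mathcal Z.
\]
Let $v$ and $\Gamma\geqslant0$ be continuous functions on $I$ such that $|v(s)-v(s')|\leqslant\Gamma(s)$ whenever $s\sim s'$. Then
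\[
\int_I\int_I|v(s)-v(s')|\,ds\,ds'\leqslant2(17+4\log_2q)\int_I\Gamma(s)\,ds.
\]
\end{lemma}

\begin{proof}
Let $\varrho(s)>0$ be the distance from $s$ to $\mathcal Z$. For $j\geqslant0$ put
\[
T_j(s)=\left\{s'\in I:\ |s'-s|\leqslant2^{-j},\ \varrho(s')\geqslant2^{-j}/(4q)\right\}.
\]
This set has measure at least $2^{-j-1}$, and $T_0=T_0(s)$ does not depend on $s$.

If $s'\in T_j(s)$ and $s''\in T_{j+1}(s)$, then $|s'-s''|\leqslant\frac322^{-j}$, and both points are at distance at least $2^{-j}/(8q)$ from $\mathcal Z$. Hence $s'\sim s''$. Let $j(s)$ be the least $j\geqslant0$ with $2^{-j}\leqslant\varrho(s)$. In the same way, $s\sim s'$ for all $s'\in T_{j(s)}(s)$. Comparing the means of $v$ over consecutive sets, we get
\[
|v(s)-v_{T_0}|\leqslant\Gamma(s)+\sum_{j<j(s)}2^{j+1}\int_{T_j(s)}\Gamma(s')\,ds'.
\]
If $j<j(s)$ and $s'\in T_j(s)$, then $2^{-j}/(4q)\leqslant\varrho(s')\leqslant2^{1-j}$. For a given $s'$ this leaves at most $4+\log_2q$ values of $j$. For each of them, $s$ lies in an interval of length $2^{1-j}$ centered at $s'$. Integrating in $s$ gives $\int_I|v-v_{T_0}|\leqslant(17+4\log_2q)\int_I\Gamma$.
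\end{proof}

\begin{lemma}\label{l.Entire}
Let $\mathcal S$ be a finite-dimensional space of entire functions. There are constants $q_{\mathcal S}$ and $C_{\mathcal S}$ such that every nonzero $\psi\in\mathcal S$ can be written as $\psi(s)=\psi_0(s)\prod_j(s-z_j)$, with at most $q_{\mathcal S}$ factors and with $\max_I|\psi_0|\leqslant C_{\mathcal S}\min_I|\psi_0|$.
\end{lemma}

\begin{proof}
We may assume that $\max_I|\psi|=|\psi(s_1)|=1$ for some $s_1\in I$. By the equivalence of norms, $|\psi|\leqslant C_1$ on the disc $|s|\leqslant10$, where $C_1$ depends only on $\mathcal S$. Let $z_j$ be the zeros of $\psi$ in $|s|<4$, counted with multiplicity. Jensen's formula at $s_1$ bounds their number by a constant $q_{\mathcal S}$. The maximum principle gives $|\psi_0|\leqslant C_1$ on $|s|\leqslant10$, while $|\psi_0(s_1)|\geqslant5^{-q_{\mathcal S}}$. It remains to apply Harnack's inequality to the nonnegative harmonic function $\log(C_1/|\psi_0|)$ on $|s|<4$.
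\end{proof}

\begin{proposition}\label{p.Translates}
Suppose that $H$ is algebraic and that $M$ satisfies the dense orbit condition. Then there is a function $\varpi(g)=e^{-c_0|g|^2}$, with $c_0>0$, such that for all $F\in\mathcal A(M)$, all $\gamma,g\in G$ and all $i$,
\[
\left|\int_GP_1F(\gamma\sigma g)\,\widehat X_ip_1(\sigma)\,d\sigma\right|\leqslant C\int_G\int_G|\nabla F|(\gamma\sigma g\eta)\,\varpi(\sigma)\varpi(\eta)\,d\sigma\,d\eta .
\]
\end{proposition}

\begin{proof}
By \eqref{e.Gauss} there is $c_1>0$ such that $|\widehat\nabla p_1(\eta)|\leqslant Ce^{-c_1|\eta|^2}$, and $p_1(\eta_0^{-1}\eta)\leqslant C_Re^{-c_1|\eta|^2}$ whenever $|\eta_0|\leqslant R$. Put
\[
\Gamma(y)=\int_G|\nabla F|(y\eta)\,e^{-c_1|\eta|^2}d\eta .
\]
By \eqref{e.Finite} we have $|\nabla P_1F|\leqslant C_R\Gamma(y)$ on $yB_R$. Since $P_1F$ is left $H$-invariant,
\begin{equation}\label{e.Coarse}
|P_1F(y)-P_1F(y')|\leqslant C_R\,\Gamma(y)\qquad\text{if }d_M(oy,oy')\leqslant R.
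\end{equation}

\emph{One-parameter subgroups.} Fix $Y\in\mathfrak g$, and for $\gamma_1,\gamma_2\in G$ put $y(s)=\gamma_1e^{sY}\gamma_2$. The functions $s\mapsto\Phi_j(y(s))$ belong to a finite-dimensional space of entire functions that does not depend on $\gamma_1$ and $\gamma_2$. They have no real zeros. Apply Lemma~\ref{l.Entire} to each of them, and let $\mathcal Z$ consist of the resulting zeros and the point $\sqrt{-1}$. The number of points of $\mathcal Z$ is bounded independently of $\gamma_1$ and $\gamma_2$.

If $s\sim s'$, then all the numbers $|\log\Phi_j(y(s))-\log\Phi_j(y(s'))|$ are at most $C_Y$. Proposition~\ref{p.Distance} then gives $d_M(oy(s),oy(s'))\leqslant C_Y$. By \eqref{e.Coarse} and Lemma~\ref{l.Interval},
\begin{equation}\label{e.Line}
\int_I\int_I|P_1F(y(s))-P_1F(y(s'))|\,ds\,ds'\leqslant C_Y\int_I\Gamma(y(s))\,ds .
\end{equation}

\emph{Small balls.} Put $v(\sigma)=P_1F(\gamma\sigma g)$ and $\Gamma_0(\sigma)=\Gamma(\gamma\sigma g)$. Choose a basis $Y_1,\dots,Y_l$ of $\mathfrak g$ consisting of vectors so short that
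\[
\Theta(s)=e^{(s_1-1/2)Y_1}\cdots e^{(s_l-1/2)Y_l}
\]
maps a neighborhood of $I^l$ diffeomorphically onto an open subset of $B_1$. Then $\Theta(I^l)\supset B_{2r}$ for some $r>0$. We pass from $s\in I^l$ to $s'\in I^l$ by changing one coordinate at a time, and we apply \eqref{e.Line} to each change. This gives, for all $\sigma\in G$,
\[
\int_{\sigma B_{2r}}\int_{\sigma B_{2r}}|v(\eta)-v(\eta')|\,d\eta\,d\eta'\leqslant C\int_{\sigma B_1}\Gamma_0(\eta)\,d\eta .
\]

\emph{Gaussian weights.} If $|\sigma^{-1}\sigma'|\leqslant r$, then the means of $v$ over $\sigma B_r$ and $\sigma'B_r$ differ by at most $C\int_{\sigma B_1}\Gamma_0$. Let $b$ be the mean of $v$ over $B_r$. Moving along a geodesic from $e$ to $\sigma$, we obtain
\[
\int_{\sigma B_r}|v-b|\leqslant C(1+|\sigma|)\int_{B_{|\sigma|+1}}\Gamma_0 .
\]
Multiply by $e^{-c_1|\sigma|^2/2}$ and integrate in $\sigma$. Since the volume grows at most exponentially, we find $0<c_0\leqslant c_1$ such that
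\[
\int_G|v(\sigma)-b|\,e^{-c_1|\sigma|^2}d\sigma\leqslant C\int_G\Gamma_0(\sigma)\,e^{-c_0|\sigma|^2}d\sigma .
\]
The proposition follows because $\widehat X_ip_1$ has integral zero.
\end{proof}

\subsection{The uniform gradient estimate}

Integrating Proposition~\ref{p.Translates} over $g$ bounds $|\nabla P_tF|$ by $CP_{t+C}|\nabla F|$. To remove the shift in time, we use it only for $|g|$ at most a multiple of $t$. The rest is handled by Proposition~\ref{p.Weighted}.

\begin{proof}[Proof of part (1) of Theorem~\ref{t.Main}]
By \eqref{e.Finite} it is enough to prove \eqref{e.Uniform} for $t\geqslant T$, where $T\geqslant3$ is a constant chosen below. Let $F\in\mathcal A(M)$ and $\gamma\in G$. For $R\geqslant1$ put $p^\flat=p_{t-2}\mathbf 1_{B_{Rt}}$ and $p^\sharp=p_{t-2}-p^\flat$. Then $\widehat X_ip_t=\rho^\flat+\rho^\sharp$, where
\[
\rho^\flat=(\widehat X_ip_1)*p^\flat*p_1,\qquad\rho^\sharp=(\widehat X_ip_1)*p^\sharp*p_1 .
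\]
Both functions have integral zero. By \eqref{e.Derivative}, we have to bound the integral of $F(\gamma\,\cdot)$ against each of them by $CP_t|\nabla F|(\gamma)$.

\emph{The kernel $\rho^\sharp$.} By \eqref{e.GradKernel}, for every $\tau\leqslant\tau_0$,
\[
|\rho^\sharp|\leqslant|\widehat\nabla p_1|*p_{t-1}\leqslant C\tau^{-1/2}p_{t+(a-1)\tau}.
\]
At a point $y$ we choose $\tau=\tau_0\omega_t(y)^{-2}$ and use \eqref{e.T2}. This gives $|\rho^\sharp|\leqslant C\omega_tp_t$. By \eqref{e.Global} we also have
\[
|\rho^\sharp|\leqslant C\int_Gp^\sharp\,dg\leqslant Ce^{(C-R)t},
\]
while $\chi_t\omega_tp_t\geqslant e^{-Ct}$ on $B_{R_0t}$. None of these constants depends on $R$. We can therefore fix $R$ so that $|\rho^\sharp|\leqslant C\chi_t\omega_tp_t$ on all of $G$. Proposition~\ref{p.Weighted}, applied to $F(\gamma\,\cdot)$, gives
\[
\left|\int_GF(\gamma y)\rho^\sharp(y)\,dy\right|\leqslant CP_t|\nabla F|(\gamma).
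\]

\emph{The kernel $\rho^\flat$.} We integrate the inequality of Proposition~\ref{p.Translates} against $p^\flat(g)\,dg$ and obtain
\[
\left|\int_GF(\gamma y)\rho^\flat(y)\,dy\right|\leqslant C\int_G|\nabla F|(\gamma y)\,(\varpi*p^\flat*\varpi)(y)\,dy .
\]
It remains to show that $\varpi*p^\flat*\varpi\leqslant Cp_t$. By \eqref{e.Global} we have $\varpi\leqslant Cp_{t_1}$ for some constant $t_1\geqslant1$. Hence $\varpi*p^\flat*\varpi\leqslant Cp_{t+2t_1-2}$, which is at most $Cp_t$ on $B_{2Rt}$ by \eqref{e.T2}.

Now let $|y|>2Rt$. If $y=\sigma g\eta$ with $|g|\leqslant Rt$, then $|\sigma|^2+|\eta|^2\geqslant|y|^2/8$. Thus $\varpi(\sigma)\varpi(\eta)\leqslant e^{-c_0|y|^2/16}\varpi(\sigma)^{1/2}$, and
\[
(\varpi*p^\flat*\varpi)(y)\leqslant Ce^{-c_0|y|^2/16}.
\]
On the other hand, $p_t(y)\geqslant ce^{-C_3|y|^2/t}$ for such $y$, by \eqref{e.Global}. The required bound follows for $t\geqslant T=\max(3,16C_3/c_0)$. This proves \eqref{e.Uniform}.

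The other two statements follow by the usual semigroup interpolation, see \cite[Section 5.5]{BGL}. Let $f\in C_c^\infty(M)$ and $v=f^2+\varepsilon$. By \eqref{e.Uniform} and the Cauchy--Schwarz inequality,
\[
|\nabla P_sv|^2\leqslant\kappa^2P_sv\cdot P_s(|\nabla v|^2/v)\leqslant4\kappa^2P_sv\cdot P_s(|\nabla f|^2).
\]
Therefore
\begin{equation}\label{e.Interpolation}
\Ent_{\mu_t^M}(v)=\frac12\int_0^tP_{t-s}\left(\frac{|\nabla P_sv|^2}{P_sv}\right)(o)\,ds\leqslant2\kappa^2t\int_M|\nabla f|^2d\mu_t^M,
\end{equation}
and we let $\varepsilon\to0$.

If $f$ is bounded and harmonic, then $P_tf=f$, and $f\in\mathcal A(M)$ by \eqref{e.Derivative}. Hence for all $t>0$
\[
\|f\|_\infty^2\geqslant P_t(f^2)-f^2=\int_0^tP_s(|\nabla f|^2)\,ds\geqslant t\kappa^{-2}|\nabla f|^2,
\]
so $f$ is constant.
\end{proof}

\subsection{Exponential growth}

Let $d_{\mathcal F}$ be a $K$-invariant Riemannian distance on $\mathcal F$, and let $\nu_0$ be the $K$-invariant probability measure. We use the following form of Le~Page's theorem.

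\begin{theorem}[\cite{LePage}; Section 13.2 in \cite{BQ}]\label{t.LePage}
Let $\mu$ be a probability measure on $G$ with a finite exponential moment, whose support generates a Zariski dense semigroup. Then there are $\alpha,c,C>0$, depending on $\mu$, such that for all $\xi,\xi'\in\mathcal F$ and all integers $j\geqslant1$,
\[
\int_Gd_{\mathcal F}(g\xi,g\xi')^\alpha\,d\mu^{*j}(g)\leqslant Ce^{-cj}.
\]
\end{theorem}

\begin{lemma}\label{l.Set}
Suppose that $H$ is algebraic and that $M$ does not satisfy the dense orbit condition. Then there is an $H$-invariant Borel set $E\subset\mathcal F$ with $0<\nu_0(E)<1$, such that the $\varepsilon$-neighborhood of $\partial E$ has $\nu_0$-measure at most $C\varepsilon$ for all $\varepsilon>0$.
\end{lemma}

\begin{proof}
We realize $\mathcal F$ as the orbit of the Lie algebra of $\Pm$ in a Grassmannian. Then $\mathcal F$, the group $H$ and the action are semialgebraic. By semialgebraic choice \cite[Chapter 6, Proposition 1.2]{vdD}, there is a semialgebraic map from $\mathcal F$ to a Euclidean space whose nonempty fibers are the $H$-orbits.

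Suppose that the image of $\nu_0$ under this map is a point mass. Then one orbit has full measure. This orbit is dense and, being semialgebraic, has an interior point. So it is open, contrary to our assumption. Hence the preimage $E$ of some half-space satisfies $0<\nu_0(E)<1$. Its boundary is a compact semialgebraic set of dimension less than $\dim\mathcal F$. Such a set is covered by $C\varepsilon^{1-\dim\mathcal F}$ balls of radius $\varepsilon\leqslant1$, see \cite[Chapter 5]{YC}.
\end{proof}

\begin{proof}[Proof of part (2) of Theorem~\ref{t.Main}]
The upper bound follows from \eqref{e.Finite} as in \eqref{e.Interpolation}.

By the Markov--Kakutani theorem, there is a probability measure $\nu$ on $\mathcal F$ with $\mu_t*\nu=\nu$ for all $t>0$. By \eqref{e.Gauss}, the functions $\min_{k\in K}p_1(kg)$ and $\max_{k\in K}p_1(kg)$ are positive and integrable. They are left $K$-invariant, so their convolutions with $\nu$ are multiples of $\nu_0$. Hence $c\nu_0\leqslant\nu\leqslant C\nu_0$.

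Let $E$ be as in Lemma~\ref{l.Set}, and put
\[
f(g)=\int_{\mathcal F}\mathbf 1_E(g\xi)\,d\nu(\xi).
\]
This is a function on $M$ with $0\leqslant f\leqslant1$ and $P_tf=f$, so it is smooth and harmonic. Applying \eqref{e.Derivative} and \eqref{e.GradKernel} to $f$ and to $1-f$ gives $|\nabla f|\leqslant C\min(f,1-f)$. Thus $f\in\mathcal A(M)$. If we put $\vartheta(t)=\int f(1-f)\,d\mu_t$, then
\begin{equation}\label{e.Test}
\int_M|\nabla f|^2d\mu_t^M\leqslant C\vartheta(t),\qquad\Var_{\mu_t^M}(f)=\nu(E)(1-\nu(E))-\vartheta(t).
\end{equation}

Let $g$, $\xi$, $\xi'$ be independent, with laws $\mu_j$, $\nu$, $\nu$. Then $\vartheta(j)$ is the probability that $g\xi\in E$ and $g\xi'\notin E$. On this event, either $d_{\mathcal F}(g\xi,g\xi')>\varepsilon$, or $g\xi$ is within distance $\varepsilon$ of $\partial E$. The point $g\xi$ has law $\nu$. So Theorem~\ref{t.LePage} for $\mu=\mu_1$ and Lemma~\ref{l.Set} give
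\[
\vartheta(j)\leqslant C\varepsilon^{-\alpha}e^{-cj}+C\varepsilon .
\]
We choose $\varepsilon=e^{-cj/(1+\alpha)}$. The function $\vartheta$ is non-increasing by Jensen's inequality, so $\vartheta(t)\leqslant Ce^{-ct}$ for all $t$. Since $0<\nu(E)<1$, it follows from \eqref{e.Test} that $f$ is not constant and that $\CP(M,t)\geqslant e^{ct}$ for large $t$.
\end{proof}

\subsection{Compact and non-compact spaces}

\begin{proof}[Proof of part (3) of Theorem~\ref{t.Main}]
Suppose that $M$ is compact, so that $M=oB_R$ for some $R$. Let $\lambda$ be the image in $M$ of the Haar measure on $B_{R+1}$. For $x\in M$ let $\lambda_x$ be the image of $\mu_1$ under $g\mapsto xg$.

Writing $x=o\gamma$ with $|\gamma|\leqslant R$, we see from \eqref{e.Gauss} that $\lambda_x\geqslant c\lambda$. In the same way, the image of the Haar measure on $B_1$ under $g\mapsto xg$ is at most $\lambda$ for every $x$. Since $p_1\leqslant Ce^{-c|\cdot|^2}*\mathbf 1_{B_1}$, this gives $\lambda_x\leqslant C\lambda$. For $t\geqslant1$ the measure $\mu_t^M$ is an average of the measures $\lambda_x$. Hence $c\mu_1^M\leqslant\mu_t^M\leqslant C\mu_1^M$. The Holley--Stroock lemma \cite[Section 5.1]{BGL} gives $\CLS(M,t)\leqslant C\,\CLS(M,1)$, which is finite by \eqref{e.Finite}.

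Suppose now that $M$ is not compact, and let $t\geqslant1$. For $R>0$ let $f$ be the smoothing \eqref{e.Smoothing} of $\min(d_M(o,\cdot),R)$. Then $|\nabla f|\leqslant C$, and $\int f\,d\mu_t^M\leqslant C_1t$ by \eqref{e.Global}, with constants independent of $R$. Take $R=(C_1+1)t+2$. Since $M$ is connected and unbounded, there is $g\in G$ with $|g|=d_M(o,og)=R$. On $ogB_1$ we have $f\geqslant(C_1+1)t$. By \eqref{e.Global} and Herbst's argument \cite[Section 5.4]{BGL},
\[
e^{-Ct}\leqslant\mu_t(gB_1)\leqslant\mu_t^M\left(f\geqslant\int f\,d\mu_t^M+t\right)\leqslant\exp\left(-\frac{ct^2}{\CLS(M,t)}\right).
\]
Therefore $\CLS(M,t)\geqslant ct$.
\end{proof}

\section{Reductive groups and spherical varieties}\label{s.Groups}

\subsection{The group with one and with two gradients}

A reductive group is a homogeneous space both of $G$ and of $G\times G$. These two descriptions give the same family of heat kernel measures, but they fall under different cases of Theorem~\ref{t.Main}.

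\begin{theorem}\label{t.TwoGradients}
Let $G$ be a connected linear reductive group with a left-invariant sub-Riemannian structure. There is a constant $C$ such that for all $t>0$ and $f\in C_c^\infty(G)$,
\[
\Ent_{\mu_t}(f^2)\leqslant Ct\int_G\left(|\nabla f|^2+|\widehat\nabla f|^2\right)d\mu_t .
\]
If $G$ has a non-compact simple factor and either gradient is omitted, then the optimal constant grows exponentially in $t$.
\end{theorem}

\begin{proof}
Give $G\times G$ the product structure, and let $H$ be the diagonal subgroup. By the Bruhat decomposition, $H$ has an open dense orbit on $\mathcal F\times\mathcal F$. The map $(g,g')\mapsto g^{-1}g'$ identifies $H\backslash(G\times G)$ with $G$. It sends the horizontal vector fields to $-\widehat X_i$ and $\widetilde X_i$. Since $p_t$ is symmetric, it sends $\mu_t\otimes\mu_t$ to $\mu_{2t}$. So the inequality is part (1) of Theorem~\ref{t.Main}.

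If $G$ has a non-compact simple factor, then $\dim\mathcal F>0$, and part (2) applies to the trivial subgroup of $G$. Inversion preserves $\mu_t$ and exchanges the two gradients.
\end{proof}

\subsection{Complex homogeneous spaces}

For a connected complex reductive group, $\Pm$ is a Borel subgroup. If $H$ is a complex algebraic subgroup, then $H\backslash G$ is called \emph{spherical} when a Borel subgroup has an open orbit on it. Such an orbit is Zariski open and therefore dense.

\begin{corollary}
Let $G$ be a connected complex reductive group with any left-invariant sub-Riemannian structure, and let $H$ be a complex algebraic subgroup. Then $M=H\backslash G$ is spherical if and only if $\CLS(M,t)\leqslant Ct$ for all $t>0$. If $M$ is not spherical, then $\CLS(M,t)$ grows exponentially.
\end{corollary}

\subsection{Two families of real homogeneous spaces}

The group $K$ acts transitively on $\mathcal F$, and $N$ has an open dense orbit on $\mathcal F$. Hence \eqref{e.Uniform} holds on $K\backslash G$ and on $N\backslash G$ for every left-invariant sub-Riemannian structure on $G$. If $G$ is semisimple and non-compact, then the logarithmic Sobolev constants of both spaces are of order $t$. In this case the invariant measure of the ball $oB_r\subset K\backslash G$ is at least $cV(r)$, which grows exponentially. We stress that the structure on $K\backslash G$ is the one described in Section~\ref{s.Prelim}. It is not the $G$-invariant metric of the symmetric space.

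\section{$\operatorname{SL}(m,\R)$ and related quotient spaces}\label{s.SL}

In the first two subsections $G=\operatorname{SL}(m,\R)$ with $m\geqslant2$, the sub-Riemannian structure is arbitrary, and $\Pm$ is the group of upper triangular matrices in $G$.

\subsection{Linear stochastic flows}

For $1\leqslant k<m$ let $M_k$ be the space of $k$-tuples of linearly independent row vectors in $\R^m$. Its heat kernel measure is the law of the $k$-point motion of the Stratonovich equation $dv=\sum_ivX_i\circ dB^i$.

\begin{proposition}
For large $t$, the constant $\CLS(M_k,t)$ is of order $t$ if $k=1$, and it grows exponentially if $2\leqslant k<m$.
\end{proposition}

\begin{proof}
The vectors with nonzero first coordinate form one $\Pm$-orbit in $M_1$. For $k\geqslant2$, the ratio of the first coordinates of two of the vectors is a non-constant $\Pm$-invariant rational function, so there is no open orbit.
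\end{proof}

\subsection{Quadratic forms}

For $p+q=m$ let $M_{p,q}$ be the space of symmetric matrices $x$ of signature $(p,q)$ with $|\det x|=1$, with the action $x\mapsto g^Txg$. All these spaces have an open $\Pm$-orbit, and their complexifications are isomorphic. The next statement shows that an open orbit is not enough for linear growth.

\begin{proposition}
For large $t$, the constant $\CLS(M_{p,q},t)$ is of order $t$ if $pq=0$, and it grows exponentially if $pq>0$.
\end{proposition}

\begin{proof}
If $pq=0$, then $M_{p,q}=K\backslash G$. If $pq>0$, then $\{x_{11}>0\}$ and $\{x_{11}<0\}$ are disjoint nonempty open $\Pm$-invariant sets, so no orbit is dense.
\end{proof}

\subsection{A non-algebraic isotropy group}

\begin{proposition}
Let $G=\operatorname{SL}(2,\R)\times\R_{>0}$ and
\[
H=\left\{\left(\begin{pmatrix}1&s\\0&1\end{pmatrix},e^s\right):s\in\R\right\}.
\]
Then $H$ is closed and connected, and it has an open dense orbit on $\mathcal F$. However, for the sub-Riemannian structure described below, $\CP(H\backslash G,t)\geqslant ce^{t/64}$ for large $t$.
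\end{proposition}

\begin{proof}
The group $H$ acts on $\mathcal F=\R\cup\{\infty\}$ by translations, which gives the open dense orbit. For $(g,e^b)\in G$ write $g\cdot\sqrt{-1}=x+\sqrt{-1}\,y$ in the upper half-plane. As the horizontal space we take the symmetric matrices in $\mathfrak{sl}(2,\R)$ together with the second factor. We normalize the metric so that $(x_t,y_t)$ is the standard hyperbolic Brownian motion and $b_t$ is an independent standard real Brownian motion. Then $x-b$ and $y$ are functions on $H\backslash G$, with $|\nabla(x-b)|^2=1+y^2$ and $|\nabla y|=y$.

The variable $\log y_t$ is normal with mean $-t/2$ and variance $t$. So $y_t\leqslant e^{-t/4}$ outside an event of probability at most $e^{-t/32}$. The limit $x_\infty$ exists, and both $x_\infty$ and $(x_\infty-x_t)/y_t$ have the standard Cauchy law.

Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $R=e^{t/64}$ and
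\[
f=\psi\left(\frac{x-b}R\right)(1-\psi(y)).
\]
Then $|\nabla f|\leqslant C/R+C\mathbf 1_{\{y\geqslant1\}}$, so $\int|\nabla f|^2d\mu_t\leqslant CR^{-2}$. By symmetry $\mu_t(f=0)\geqslant1/2$. We have $f=1$ if $x_\infty\geqslant4R$, $|x_\infty-x_t|\leqslant R$, $|b_t|\leqslant R$ and $y_t\leqslant1$. The first of these events has probability at least $c/R$, and each of the others fails with probability at most $CR^{-2}$. Hence $\Var_{\mu_t}(f)\geqslant c/R$ for large $t$, and the Poincar\'e constant is at least $cR$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBBC}
D.~Bakry, F.~Baudoin, M.~Bonnefont, and D.~Chafa\"{\i}, \emph{On gradient bounds for the heat kernel on the Heisenberg group}, J. Funct. Anal. \textbf{255} (2008), 1905--1938.

\bibitem{BGL}
D.~Bakry, I.~Gentil, and M.~Ledoux, \emph{Analysis and geometry of Markov diffusion operators}, Grundlehren Math. Wiss., vol.~348, Springer, 2014.

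\bibitem{BB}
F.~Baudoin and M.~Bonnefont, \emph{Log-Sobolev inequalities for subelliptic operators satisfying a generalized curvature dimension inequality}, J. Funct. Anal. \textbf{262} (2012), 2646--2676.

\bibitem{BY}
F.~Baudoin and G.~Yang, \emph{Li--Yau inequalities on Dirichlet spaces}, 2026, arXiv:2612.09973.

\bibitem{BQ}
Y.~Benoist and J.-F.~Quint, \emph{Random walks on reductive groups}, Ergeb. Math. Grenzgeb. (3), vol.~62, Springer, 2016.

\bibitem{BLV}
M.~Brion, D.~Luna, and Th.~Vust, \emph{Espaces homog\`enes sph\'eriques}, Invent. Math. \textbf{84} (1986), 617--632.

\bibitem{vdD}
L.~van den Dries, \emph{Tame topology and o-minimal structures}, London Math. Soc. Lecture Note Ser., vol.~248, Cambridge University Press, 1998.

\bibitem{DM}
B.~K.~Driver and T.~Melcher, \emph{Hypoelliptic heat kernel inequalities on the Heisenberg group}, J. Funct. Anal. \textbf{221} (2005), 340--365.

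\bibitem{Eldredge}
N.~Eldredge, \emph{Gradient estimates for the subelliptic heat kernel on $H$-type groups}, J. Funct. Anal. \textbf{258} (2010), 504--533.

\bibitem{Furstenberg}
H.~Furstenberg, \emph{A Poisson formula for semi-simple Lie groups}, Ann. of Math. (2) \textbf{77} (1963), 335--386.

\bibitem{GL2022}
M.~Gordina and L.~Luo, \emph{Logarithmic Sobolev inequalities on non-isotropic Heisenberg groups}, J. Funct. Anal. \textbf{283} (2022), Paper No. 109500.

\bibitem{GL}
M.~Gordina and L.~Luo, \emph{Logarithmic Sobolev inequalities on homogeneous spaces}, 2023, arXiv:2310.13470.

\bibitem{Gross1975}
L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. \textbf{97} (1975), 1061--1083.

\bibitem{Gross1992}
L.~Gross, \emph{Logarithmic Sobolev inequalities on Lie groups}, Illinois J. Math. \textbf{36} (1992), 447--490.

\bibitem{HZ}
W.~Hebisch and B.~Zegarli\'nski, \emph{Coercive inequalities on metric measure spaces}, J. Funct. Anal. \textbf{258} (2010), 814--851.

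\bibitem{Knapp}
A.~W.~Knapp, \emph{Lie groups beyond an introduction}, Progr. Math., vol.~140, Birkh\"auser, 1996.

\bibitem{Knop}
F.~Knop, \emph{The asymptotic behavior of invariant collective motion}, Invent. Math. \textbf{116} (1994), 309--328.

\bibitem{KKSS}
F.~Knop, B.~Kr\"otz, E.~Sayag, and H.~Schlichtkrull, \emph{Simple compactifications and polar decomposition of homogeneous real spherical spaces}, Selecta Math. (N.S.) \textbf{21} (2015), 1071--1097.

\bibitem{KKS}
F.~Knop, B.~Kr\"otz, and H.~Schlichtkrull, \emph{The local structure theorem for real spherical varieties}, Compos. Math. \textbf{151} (2015), 2145--2159.

\bibitem{LePage}
\'E.~Le~Page, \emph{Th\'eor\`emes limites pour les produits de matrices al\'eatoires}, Probability measures on groups, Lecture Notes in Math., vol.~928, Springer, 1982, pp.~258--303.

\bibitem{Li}
H.-Q.~Li, \emph{Estimation optimale du gradient du semi-groupe de la chaleur sur le groupe de Heisenberg}, J. Funct. Anal. \textbf{236} (2006), 369--394.

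\bibitem{Melcher}
T.~Melcher, \emph{Hypoelliptic heat kernel inequalities on Lie groups}, Stochastic Process. Appl. \textbf{118} (2008), 368--388.

\bibitem{VSC}
N.~Th.~Varopoulos, L.~Saloff-Coste, and T.~Coulhon, \emph{Analysis and geometry on groups}, Cambridge Tracts in Math., vol.~100, Cambridge University Press, 1992.

\bibitem{VK}
\`E.~B.~Vinberg and B.~N.~Kimel'fel'd, \emph{Homogeneous domains on flag manifolds and spherical subgroups of semisimple Lie groups}, Funct. Anal. Appl. \textbf{12} (1978), 168--174.

\bibitem{YC}
Y.~Yomdin and G.~Comte, \emph{Tame geometry with application in smooth analysis}, Lecture Notes in Math., vol.~1834, Springer, 2004.

\end{thebibliography}

\end{document}
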